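\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Overestimation in the ball Clenshaw algorithm and its cost for
root finding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
  The ball Clenshaw algorithm of Ledoux and Moroz encloses a real Chebyshev
  series $p$ of degree $n$ on $[a-r,a+r]\subset[-1,1]$. In exact arithmetic,
  its radius has the form $r\rho(p,a)$, while the ideal radius is $r|p'(a)|$
  to first order. We determine how much larger $\rho$ can be than $|p'|$ in
  each norm $L^s[-1,1]$. The worst ratio is
  $\frac4{\pi^2}\log^2n+O(\log n)$ for $s=1$. It has order $\sqrt{\log n}$
  for fixed $1<s<\infty$, and order $\log n$ for $s=\infty$. We also prove
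  the sharp bound $\rho\le n^2\max|p|$, which strengthens Markov's inequality
  and removes the logarithm from a rounding error bound of Bakshi and Tang.
  As an application, for any nonconstant $p$ and for $y$ uniform in its
  range, a randomized bisection for $p(x)=y$ uses on average $O(\log^2n)$
  evaluations per root and per level.
\end{abstract}

\section{Introduction}

Since the 1955 note of Clenshaw \cite{Cle55}, a series
$p(x)=\sum_{k=0}^n a_kT_k(x)$ is usually evaluated at a point $a$ through
the recurrence
\begin{equation}\label{eq:clenshaw}
  u_{n+2}=u_{n+1}=0,\qquad u_k=2au_{k+1}-u_{k+2}+a_k\quad(n\ge k\ge1),
\end{equation}
which ends with $p(a)=u_0=au_1-u_2+a_0$. Building on an error analysis of
Elliott \cite{Ell68}, Ledoux and Moroz \cite[Algorithm~2]{LM19} turned it
into an interval algorithm of cost $O(n)$. On a subinterval of $[-1,1]$ with
center $a$ and radius $r$, and in exact arithmetic, they return the ball with
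center $p(a)$ and radius $r\rho(p,a)$, where
\begin{equation}\label{eq:rho}
  \rho(p,a)=|u_1(a)|+2\sum_{k=2}^n|u_k(a)|.
\end{equation}

How far is this radius from the true variation of $p$? Formula
\eqref{eq:rho} ignores all cancellation between $n$ terms, and at a given
center the loss can be a power of $n$.

\begin{example}\label{ex:rs}
  Let $p(x)=(x-a)\sum_{k<n}\pm T_k(x)$, with the Rudin--Shapiro signs
  \cite{Rud59}. On $[-1,1]$ the sum is $O(\sqrt n)$, so a radius
  $O(r\sqrt n)$ would be valid for every $r$. By Lemma~\ref{lem:slope}
  below, the algorithm returns the radius $rn$.
\end{example}

The analysis in \cite{LM19} bounds the radius by $3Mnr$, where $M$ is a
bound on the $|u_k(a)|$ that is left as a parameter. Bakshi and Tang
\cite[Section~8]{BT23} later proved that $M=O(n\log n)\max|p|$. They deduced
that \eqref{eq:clenshaw} amplifies rounding errors by at most
$O(n^2\log n)\max|p|$, and observed that $n^2$ is a lower bound. Neither work
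compares the radius with the derivative of the polynomial at hand.

Our first main result is that the loss in Example~\ref{ex:rs} disappears, up
to logarithms, once all the centers are taken into account. Write
$\|\cdot\|_s$ for the norm of $L^s[-1,1]$, and let
\[
  \Lambda_s(n)=\sup_p\frac{\|\rho(p,\cdot)\|_s}{\|p'\|_s},
\]
over the nonconstant real polynomials of degree at most $n$. Theorems
\ref{thm:mean}, \ref{thm:uniform} and~\ref{thm:between} show that
\begin{equation}\label{eq:main}
  \Lambda_s(n)=
  \begin{cases}
    \frac4{\pi^2}\log^2n+O(\log n) & \text{if } s=1,\\
    \Theta_s(\sqrt{\log n})        & \text{if } 1<s<\infty,\\
    \Theta(\log n)                 & \text{if } s=\infty.
  \end{cases}
\end{equation}
We do not determine the leading constants in the last two lines. However, at
almost every fixed center $a$, we show that the largest value of
$\rho(p,a)/\|p'\|_\infty$ is asymptotic to $\frac8{\pi^2}\log n$.

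The orders in \eqref{eq:main} have classical relatives for Fourier series:
Nikol'skii's estimates in the mean \cite{Nik46}, the Littlewood--Paley
inequalities \cite[Chapter~XV]{Zyg}, and the strong approximation theorems of
Alexits, Kr\'alik and Leindler \cite{Lei85}. After the substitution
$a=\cos\theta$, such results control $\rho(p,a)\sin\theta$. This accounts for
the order of the upper bound when $s=1$, and for the other orders away from
$\pm1$. The additional work here concerns the two exact constants, the
matching lower bounds, and the uniformity up to $\pm1$, where the recurrence
is least stable.

Our second main result, Theorem~\ref{thm:markov}, is the sharp inequality
$|u_k(a)|\le(n-k+1)\max|p|$. It gives $\rho\le n^2\max|p|$, a constant that
no valid enclosure can improve, and it closes the logarithmic gap in
\cite{BT23}. Finally, Section~\ref{sec:solve} uses the case $s=1$ to bound
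the work of a subdivision solver by the average number of roots.

\section{Radius of the Clenshaw enclosure}

Throughout, $n\ge2$, the coefficients $a_k$ are real, $a_k=0$ for $k>n$, and
$a=\cos\theta$ with $0\le\theta\le\pi$. Arithmetic is exact except in
Corollary~\ref{cor:round}. We write $U_k$ for the Chebyshev polynomials of
the second kind, $p[a,x]=(p(x)-p(a))/(x-a)$ for the divided difference, and
$\widehat w(\xi)=\int_\R w(t)e^{-i\xi t}dt$. The following identities are
standard.

\begin{lemma}\label{lem:slope}
  We have $u_k(a)=\sum_{l\ge k}a_lU_{l-k}(a)$ for $1\le k\le n$, and
  \[
    p[a,x]=u_1(a)+2\sum_{k=2}^nu_k(a)T_{k-1}(x).
  \]
\end{lemma}
\begin{proof}
  Both sides of the first identity satisfy \eqref{eq:clenshaw}. For the
  second, multiply the right side by $x-a$ and use $2xT_k=T_{k+1}+T_{k-1}$.
  The coefficient of $T_k$ is $u_k-2au_{k+1}+u_{k+2}=a_k$ for $k\ge1$, and
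  that of $T_0$ is $u_2-au_1=a_0-p(a)$. \qed
\end{proof}

In particular $|p(x)-p(a)|\le|x-a|\rho(p,a)$ on $[-1,1]$, and
$\Lambda_s(n)\ge1$. With $c_j=u_{|j|+1}(a)$, the lemma reads
\begin{equation}\label{eq:q}
  q(\phi):=p[a,\cos\phi]=\sum_{|j|<n}c_je^{ij\phi},\qquad
  \rho(p,a)=\sum_{|j|<n}|c_j|.
\end{equation}
It also gives, for $0\le j<n$,
\begin{equation}\label{eq:int}
  \int_{-1}^1|u_{j+1}(a)|\,da
  =\int_0^\pi\Big|\sum_{l\ge1}a_{j+l}\sin l\theta\Big|\,d\theta.
\end{equation}

\subsection{Analysis in the mean}

An integration by parts shows that, for $l\ge1$,
\[
  a_l=\frac2\pi\int_0^\pi\frac{\sin l\tau}{l}\,p'(\cos\tau)\sin\tau\,d\tau.
\]
In view of \eqref{eq:int}, we introduce
\[
  K_j(\theta,\tau)=\frac2\pi\sum_{l\ge1}
     \frac{\sin((j+l)\tau)}{j+l}\sin l\theta,\qquad
  L_j(\tau)=\int_0^\pi|K_j(\theta,\tau)|\,d\theta,
\]
and $S_n=L_0+2\sum_{j=1}^{n-1}L_j$. The series converges in $L^2(d\theta)$,
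uniformly in $\tau$. Hence
\begin{equation}\label{eq:schur}
  \|\rho(p,\cdot)\|_1
  \le\int_0^\pi S_n(\tau)\,|p'(\cos\tau)|\sin\tau\,d\tau
  \le\|p'\|_1\max_\tau S_n(\tau).
\end{equation}
We will use Abel's inequality: if $b_l$ is nonincreasing and tends to $0$,
then $|\sum_{l\ge J}b_le^{ilt}|\le b_J/|\sin(t/2)|$.

\begin{lemma}\label{lem:kernel}
  Uniformly in $\tau\in[0,\pi]$, we have $L_0(\tau)=O(1)$ and, for $j\ge1$,
  \[
    L_j(\tau)=\frac2\pi\,\frac{\log j}j\,|\sin j\tau|+O(1/j).
  \]
\end{lemma}
\begin{proof}
  By Parseval's identity, $K_j(\cdot,\tau)$ has $L^2$ norm
  $O((j+1)^{-1/2})$. This settles $j=0$. For $j\ge1$, put $h=1/j$. By the
  Cauchy--Schwarz inequality, the range $|\theta-\tau|\le h$ contributes
  $O(1/j)$ to $L_j$.

  Let $F(t)=\sum_{l\ge1}z^l/(j+l)$ with $z=e^{it}$, so that
  \begin{equation}\label{eq:KF}
    K_j(\theta,\tau)=\frac1\pi\re\Big(e^{ij\tau}
      \big(F(\tau-\theta)-F(\tau+\theta)\big)\Big).
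  \end{equation}
  Since $(1-z)F(t)=\frac zj-\sum_{l\ge1}\frac{z^l}{(j+l-1)(j+l)}$, Abel's
  inequality gives
  \[
    F(t)=\frac{-1+i\cot(t/2)}{2j}+O\Big(\frac1{j^2\sin^2(t/2)}\Big).
  \]
  The distance from $\tau+\theta$ to $2\pi\mathbb Z$ is at least
  $|\tau-\theta|$. Therefore
  \[
    K_j(\theta,\tau)=\frac{\sin j\tau}{\pi j}\,
       \frac{\sin\theta}{\cos\tau-\cos\theta}
       +O\Big(\frac1{j^2(\theta-\tau)^2}\Big).
  \]
  The error term integrates to $O(1/j)$ over $|\theta-\tau|>h$. It remains
  to see that $\sin\theta/|\cos\tau-\cos\theta|$ integrates to
  $2\log j+O(1)$ over this range.

  By symmetry, assume $\tau\le\pi/2$. The part $\theta>\tau+h$ contributes
  \[
    \log\frac{1+\cos\tau}{\cos\tau-\cos(\tau+h)}
    =\log\frac1{h(\tau+h)}+O(1).
  \]
  The part $\theta<\tau-h$ is empty if $\tau\le h$, and otherwise it
  contributes $\log\frac{1-\cos\tau}{\cos(\tau-h)-\cos\tau}$. In both cases
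  its contribution is $\log\frac{\tau+h}h+O(1)$. The total is
  $2\log(1/h)+O(1)$. \qed
\end{proof}

\begin{theorem}\label{thm:mean}
  We have $\Lambda_1(n)=\frac4{\pi^2}\log^2n+O(\log n)$.
\end{theorem}
\begin{proof}
  By Lemma~\ref{lem:kernel},
  \begin{equation}\label{eq:Sn}
    S_n(\tau)=\frac4\pi\sum_{j=1}^{n-1}\frac{\log j}j|\sin j\tau|+O(\log n).
  \end{equation}
  For the upper bound, we first check that
  $\sum_{j<n}\frac{\log j}j\cos jx\ge-O(\log n)$, uniformly in $x$. We may
  assume $0<x\le\pi$. The terms with $j\le1/x$ are nonnegative, and those
  with $j\le2$ are bounded. If other terms remain, starting at $J<n$, Abel's
  inequality bounds the modulus of their sum by
  $\pi\log J/(Jx)\le\pi\log n$. Now insert
  \[
    |\sin x|=\frac2\pi-\frac4\pi\sum_{m\ge1}\frac{\cos2mx}{4m^2-1}
  \]
  in \eqref{eq:Sn}. As $\sum_{j<n}\frac{\log j}j=\frac12\log^2n+O(1)$, we
  get $S_n(\tau)\le\frac4{\pi^2}\log^2n+O(\log n)$, and \eqref{eq:schur}
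  applies.

  For the lower bound, each $|\sin j\tau|$ has mean $2/\pi$ on $(0,\pi)$. So
  there is $\tau\in(0,\pi)$ with
  $S_n(\tau)\ge\frac4{\pi^2}\log^2n-O(\log n)$. Let $p(\cos\phi)$ be the
  Fej\'er mean of degree $n$ of the periodic indicator function of
  $[-\tau,\tau]$. Convolution with a probability density does not increase
  the variation, so $\|p'\|_1\le1$. For $1\le l\le n$ we have
  $a_l=\frac2\pi(\frac1l-\frac1{n+1})\sin l\tau$, hence
  \[
    K_j(\theta,\tau)-\sum_{l\ge1}a_{j+l}\sin l\theta
    =\frac2\pi\sum_{l\ge1}\frac{\sin((j+l)\tau)\sin l\theta}{\max(j+l,n+1)}.
  \]
  This difference has $L^2$ norm $O(n^{-1/2})$. Splitting it as in
  \eqref{eq:KF} and using Abel's inequality, it is also
  $O(1/(n|\theta-\tau|))$. We use the first bound for
  $|\theta-\tau|\le1/n$ and the second elsewhere, and find that its $L^1$
  norm is $O(n^{-1}\log n)$. Summing \eqref{eq:int} over $j<n$ gives
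  $\|\rho(p,\cdot)\|_1\ge S_n(\tau)-O(\log n)$. \qed
\end{proof}

\subsection{Analysis in the uniform norm}

In this subsection we assume $\|p'\|_\infty\le1$. Let $d(\phi)$ be the
distance from $\phi$ to $\{\theta,-\theta\}+2\pi\mathbb Z$. Differentiating
$(\cos\phi-a)q(\phi)=p(\cos\phi)-p(a)$ yields
\begin{equation}\label{eq:ode}
  q'(\phi)=\frac12\Big(\cot\frac{\phi-\theta}2+\cot\frac{\phi+\theta}2\Big)
     \big(p'(\cos\phi)-q(\phi)\big).
\end{equation}
By the mean value theorem and \eqref{eq:ode}, for every $\theta\in[0,\pi]$,
\begin{equation}\label{eq:decay}
  |q(\phi)|\le1,\qquad|q'(\phi)|\le4/d(\phi).
\end{equation}
These bounds give the order of $\rho$, by Bernstein's dyadic argument for
absolute convergence \cite[Chapter~VI]{Zyg}. For the exact constant we need a
Hardy-type inequality. Recall that for a real $w\in H^1(\R)$, the Poisson
extension $V$ of $w$ to the upper half-plane has energy
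\begin{equation}\label{eq:energy}
  \iint|\nabla V|^2=\frac1\pi\int_0^\infty\xi|\widehat w(\xi)|^2d\xi,
\end{equation}
and that the energy is conformally invariant.

\begin{lemma}\label{lem:hardy}
  If $w:\R\to\R$ is Lipschitz with compact support and $w(0)=0$, then
  \[
    \int_0^\infty\xi|\widehat w(\xi)|^2d\xi
    \le2\int_\R\big((tw)'\big)^2\frac{dt}{|t|}.
  \]
\end{lemma}
\begin{proof}
  The logarithm maps the half-plane onto the strip $0<y<\pi$. Write the
  boundary values as $w(\pm e^x)=w_0(x)\pm w_1(x)$, with
  $w_0,w_1\in H^1(\R)$. Their bounded harmonic extension has Fourier
  transform in $x$ equal to
  \[
    \widehat w_0(\tau)\frac{\cosh(\tau(\pi/2-y))}{\cosh(\pi\tau/2)}
    +\widehat w_1(\tau)\frac{\sinh(\tau(\pi/2-y))}{\sinh(\pi\tau/2)}.
  \]
  So the energy \eqref{eq:energy} equals
  \[
    \frac1{2\pi}\int_\R\Big(2\tau\tanh\frac{\pi\tau}2\,|\widehat w_0|^2
       +2\tau\coth\frac{\pi\tau}2\,|\widehat w_1|^2\Big)d\tau.
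  \]
  Since $x\tanh x\le x\coth x\le1+x^2/3$ and $\pi^2<12$, both weights are at
  most $\frac4\pi(1+\tau^2)$. The energy is thus at most
  $\frac4\pi\int\big((w_0+w_0')^2+(w_1+w_1')^2\big)dx$, which is
  $\frac2\pi\int((tw)')^2dt/|t|$. \qed
\end{proof}

\begin{theorem}\label{thm:uniform}
  For all $p$ of degree at most $n$ and all $a\in[-1,1]$,
  \begin{equation}\label{eq:uniform}
    \rho(p,a)\le(1+6\lceil\log_2n\rceil)\,\|p'\|_\infty.
  \end{equation}
  For fixed $a=\cos\theta$ with $\theta/\pi$ irrational, as $n\to\infty$,
  \begin{equation}\label{eq:sharp}
    \sup_p\frac{\rho(p,a)}{\|p'\|_\infty}
    =\Big(\frac8{\pi^2}+o(1)\Big)\log n.
  \end{equation}
  In particular, $\Lambda_\infty(n)=\Theta(\log n)$.
\end{theorem}
\begin{proof}
  \emph{Inequality \eqref{eq:uniform}.} Let $h>0$. In one period, the set
  $d\le2h$ has measure at most $8h$, and $|q(\phi+h)-q(\phi)|\le2$ on it.
  Elsewhere this difference is at most $8h/d(\phi)$ by \eqref{eq:decay}, and
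  $\int_{d>2h}d^{-2}\le2/h$. Hence
  \[
    2\pi\sum_j4\sin^2(jh/2)\,c_j^2
    =\int_{-\pi}^\pi|q(\phi+h)-q(\phi)|^2d\phi\le160h.
  \]
  Take $h=\frac{2\pi}32^{-m}$. For the $2^{m+1}$ indices with
  $2^m\le|j|<2^{m+1}$ we have $4\sin^2(jh/2)\ge3$. Over these indices,
  $\sum c_j^2\le\frac{160}92^{-m}$, so $\sum|c_j|\le\sqrt{320/9}<6$. We sum
  over $0\le m<\lceil\log_2n\rceil$ and add $|c_0|\le1$.

  \emph{Upper bound in \eqref{eq:sharp}.} From now on the constants may
  depend on $\theta$, but not on $p$ or $n$. Fix a smooth function
  $0\le\chi\le1$, equal to $1$ near $0$ and supported in
  $|t|\le\frac12\min(\theta,\pi-\theta)$. Let $v(t)=\chi(t)q(\theta+t)$. By
  \eqref{eq:decay}, the function $q(\phi)-v(\phi-\theta)-v(-\phi-\theta)$,
  extended periodically from $[-\pi,\pi]$, is $O(1)$ together with its
  derivative. Its Fourier coefficients therefore have $\ell^1$ norm $O(1)$,
  and
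  \[
    \rho(p,a)=\frac2\pi\sum_{j=1}^{n-1}
      \big|\re\big(e^{-ij\theta}\widehat v(j)\big)\big|+O(1).
  \]
  By \eqref{eq:ode}, on the support of $\chi$ we have
  $q(\theta+t)+tq'(\theta+t)=p'(\cos(\theta+t))+O(|t|)$. Hence
  \begin{equation}\label{eq:tv}
    |(tv)'|\le1+O(|t|).
  \end{equation}
  In particular $tv$ is bounded in $H^1(\R)$, and so
  $\int_\R|(\widehat v)'|=O(1)$.

  Let $\eta>0$. By Weyl's equidistribution theorem, there is an integer $B$
  such that $\sum_{j=0}^{B-1}|\cos(j\theta+\alpha)|\le(\frac2\pi+\eta)B$ for
  all $\alpha$. On an interval $[J,J+B]$, compare each $\widehat v(j)$ with
  a value of $\widehat v$ of least modulus. This gives
  \[
    \sum_{j=J}^{J+B-1}\big|\re\big(e^{-ij\theta}\widehat v(j)\big)\big|
    \le\Big(\frac2\pi+\eta\Big)\int_J^{J+B}|\widehat v|
       +B\int_J^{J+B}|(\widehat v)'|.
  \]
  With $N=n+B$, we obtain
  $\rho(p,a)\le\frac2\pi(\frac2\pi+\eta)\int_1^N|\widehat v|+O(B)$.

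  Now let $w(t)=v(t)\min(1,N|t|)$, so that
  $|\widehat v-\widehat w|\le1/N$. For $|t|<1/N$ we have $(tw)'=O(N|t|)$.
  With \eqref{eq:tv}, this gives $\int((tw)')^2dt/|t|\le2\log N+O(1)$. By
  the Cauchy--Schwarz inequality and Lemma~\ref{lem:hardy},
  \[
    \int_1^N|\widehat v|\le1+\sqrt{\log N}\,\sqrt{4\log N+O(1)}
    =2\log N+O(1).
  \]
  We let $n\to\infty$, and then $\eta\to0$.

  \emph{Lower bound in \eqref{eq:sharp}.} Let $p'(\cos\phi)$ be the Fej\'er
  mean of degree $n-1$ of $\sigma(\phi)=\sign(\cos\phi-a)$. Then
  $\|p'\|_\infty\le1$ and $p'(\cos\phi)-\sigma(\phi)=O(1/(nd(\phi)))$. Note
  that $d(\phi)$ is comparable to $|\cos\phi-a|$. Averaging $p'$ between $a$
  and $\cos\phi$, we find
  \[
    |q(\phi)-\sigma(\phi)|\le
    \min\Big(2,\,O\Big(\frac{\log n}{n\,d(\phi)}\Big)\Big).
  \]
  The right side has integral $O(n^{-1}\log^2n)$. Hence
  $c_j=\frac{2\sin j\theta}{\pi j}+O(n^{-1}\log^2n)$ for $j\ne0$, and
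  \[
    \rho(p,a)\ge\frac4\pi\sum_{1\le j\le n/\log^2n}
       \frac{|\sin j\theta|}j-O(1).
  \]
  By equidistribution and partial summation, the sum is
  $(\frac2\pi+o(1))\log n$. \qed
\end{proof}

\subsection{Analysis in the intermediate norms}

Here we remove the endpoints by comparing with a problem on the real line. We
then use Mikhlin's theorem for Hilbert spaces \cite[Theorem~6.1.6]{BL76}: if
$m(\eta):H_0\to H_1$ is $C^1$ for $\eta\ne0$ and
$\|m(\eta)\|+\|\eta m'(\eta)\|$ is bounded, then the Fourier multiplier $m$
is bounded from $L^s(\R;H_0)$ to $L^s(\R;H_1)$ for $1<s<\infty$.

\begin{theorem}\label{thm:between}
  For fixed $1<s<\infty$, we have $\Lambda_s(n)=\Theta_s(\sqrt{\log n})$.
\end{theorem}
\begin{proof}
  Let $g$ be $p'$ on $[-1,1]$ and $0$ elsewhere. For $|a|<1$, let
  \[
    Q(x)=\int_0^1g(a+\lambda(x-a))\,d\lambda.
  \]
  This function equals $p[a,x]$ on $[-1,1]$, and $(p(\pm1)-p(a))/(x-a)$ for
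  $\pm x>1$. So $Q\in H^1(\R)$. For $\xi>0$, the substitution
  $\eta=\xi/\lambda$ gives
  \[
    \xi|\widehat Q(\xi)|=2\pi|M_\xi g(a)|,\qquad\text{where}\quad
    M_\xi g(a)=\frac1{2\pi}\int_\xi^\infty\frac\xi\eta\,
       \widehat g(\eta)e^{ia\eta}d\eta.
  \]
  Put $G(a)^2=\int_0^\infty|M_\xi g(a)|^2d\xi/\xi$.

  The Poisson extensions of $Q$ to the two half-planes form a continuous
  function on the Riemann sphere. By \eqref{eq:energy}, its energy is
  $8\pi^2G(a)^2$. Composing it with $z\mapsto(z+1/z)/2$ gives a function on
  the unit disk with the same energy and with boundary values $q$. The
  harmonic extension of $q$ has energy $2\pi\sum|j|c_j^2$, so Dirichlet's
  principle yields $\sum|j|c_j^2\le4G(a)^2$. Moreover
  $|c_0|\le\max|q|\le g^*(a)$, where $g^*$ is the uncentered
  Hardy--Littlewood maximal function of $g$. By the Cauchy--Schwarz
  inequality,
  \[
    \rho(p,a)\le g^*(a)+2\sqrt{2(1+\log n)}\;G(a).
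  \]
  The maximal operator is bounded on $L^s$, so it suffices to show that
  $G$ has $L^s$ norm $O_s(\|p'\|_s)$.

  Let $H=L^2((0,\infty),d\xi/\xi)$. Choose a smooth $\psi$ with $\psi(t)=0$
  for $t\le\frac12$ and $\psi(t)=1/t$ for $t\ge1$, and define $g_\xi$ by
  $\widehat g_\xi(\eta)=\psi(\eta/\xi)\widehat g(\eta)$. Both $\psi$ and
  $t\psi'$ lie in $H$. By Mikhlin's theorem, $g\mapsto(g_\xi)_\xi$ is bounded
  from $L^s(\R)$ to $L^s(\R;H)$. By the same theorem, the projection $\Pi$
  onto positive frequencies is bounded on $L^s(\R;H)$. Finally,
  $M_\xi g=e^{i\xi x}\Pi(e^{-i\xi x}g_\xi)$, and for each $x$ the
  multiplication by $e^{\pm i\xi x}$ is an isometry of $H$. This proves the
  upper bound.

  For the lower bound we may assume $n\ge5$. Let
  $N=\lfloor\log_4(n-1)\rfloor$ and $p'=\sum_{m=1}^NT_{4^m}$. For lacunary
  series the $L^s$ norm is $O_s(1)$ times the $L^2$ norm
  \cite[Chapter~V, \S8]{Zyg}, so $\|p'\|_s=O_s(\sqrt N)$. On the other hand
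  $a_{4^m+1}=\frac1{2(4^m+1)}$, so the integral \eqref{eq:int} is at least
  $\frac\pi{4(4^m+1)}$ for $j\le4^m$. Summing over $4^{m-1}<j\le4^m$ and
  then over $m$ gives $\|\rho(p,\cdot)\|_1\ge\frac{3\pi}{10}N$. We conclude
  with $\|\rho(p,\cdot)\|_s\ge\frac12\|\rho(p,\cdot)\|_1$. \qed
\end{proof}

\subsection{Sharp bound on the iterates}

Combining \eqref{eq:uniform} with Markov's inequality
$\|p'\|_\infty\le n^2\|p\|_\infty$ gives $\rho=O(n^2\log n)\|p\|_\infty$, as
does \cite{BT23}. In fact the two losses do not accumulate. To see this we
express each iterate through samples of $p$, in the spirit of the proof of
Bernstein's inequality by M.~Riesz \cite[Chapter~X]{Zyg}. Let
$\phi_m=m\pi/n$, and let $\|p\|_*=\max_m|p(\cos\phi_m)|\le\|p\|_\infty$.

\begin{theorem}\label{thm:markov}
  For $p$ of degree at most $n$, $a\in[-1,1]$ and $1\le k\le n$,
  \[
    |u_k(a)|\le(n-k+1)\|p\|_*\qquad\text{and}\qquad\rho(p,a)\le n^2\|p\|_*.
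  \]
  All these inequalities are equalities for $p=T_n$ and $a=1$.
\end{theorem}
\begin{proof}
  Let $\langle\cdot\rangle$ denote the mean over $m=0,\dots,2n-1$. We have
  $(-1)^m\cos l\phi_m=\cos(n-l)\phi_m$. By discrete orthogonality,
  $\langle(-1)^mp(\cos\phi_m)\cos l\phi_m\rangle$ equals $a_n$ for $l=0$,
  and $a_{n-l}/2$ for $0<l<n$. Put $K=n-k+1$. Lemma~\ref{lem:slope}, applied
  first to $p$ and then to $T_K$, gives
  \begin{align*}
    u_k(a)&=\Big\langle(-1)^mp(\cos\phi_m)\Big(U_{K-1}(a)
        +2\sum_{l=1}^{K-1}U_{K-1-l}(a)\cos l\phi_m\Big)\Big\rangle\\
      &=\big\langle(-1)^mp(\cos\phi_m)\,T_K[a,\cos\phi_m]\big\rangle.
  \end{align*}
  With $D(t)=\sin(Kt/2)/\sin(t/2)$, the kernel factors as
  \[
    T_K[\cos\theta,\cos\phi]
    =\frac{\cos K\phi-\cos K\theta}{\cos\phi-\cos\theta}
    =D(\phi+\theta)\,D(\phi-\theta).
  \]
  Since $D(t)^2=\sum_{|j|<K}(K-|j|)e^{ijt}$ and $K\le n$, we have
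  $\langle D(\phi_m\pm\theta)^2\rangle=K$. The Cauchy--Schwarz inequality
  gives $|u_k(a)|\le K\|p\|_*$. The bound on $\rho$ follows from
  $n+2\sum_{K<n}K=n^2$, and the equality case from $U_{K-1}(1)=K$. \qed
\end{proof}

As $T_n'(1)=n^2$, no valid enclosure has radius at most $Cr\|p\|_\infty$ for
all inputs with $C<n^2$. The theorem also extends to repeated passes of the
recurrence, which compute the remainders of Taylor forms.

\begin{corollary}\label{cor:higher}
  Let $1\le m\le n$ and $x_1,\dots,x_m\in[-1,1]$. The Chebyshev coefficients
  of $x\mapsto p[x_1,\dots,x_m,x]$ have $\ell^1$ norm at most
  $\|p\|_*\,T_n^{(m)}(1)/m!$.
\end{corollary}
\begin{proof}
  We claim that each coefficient is bounded in modulus by $\|p\|_*$ times
  the corresponding coefficient of $T_n[1,\dots,1,x]$. For $m=1$ this is
  Theorem~\ref{thm:markov}. By Lemma~\ref{lem:slope}, the map
  $f\mapsto f[x_m,\cdot]$ acts on coefficients by a matrix with entries $0$,
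  $U_l(x_m)$ or $2U_l(x_m)$. As $|U_l(x_m)|\le U_l(1)$, the claim follows by
  induction. The coefficients of $T_n[1,\dots,1,x]$ add up to its value at
  $1$, which is $T_n^{(m)}(1)/m!$. \qed
\end{proof}

Taking $x_1=\dots=x_m=x$ recovers the classical inequality
$\|p^{(m)}\|_\infty\le T_n^{(m)}(1)\|p\|_*$ of V.~Markov, Duffin and
Schaeffer \cite{DS41}, which was not used in the proof. Earlier proofs of it
are surveyed in \cite{Sha04}.

\begin{corollary}\label{cor:round}
  Suppose that $a\in[-1,1]$, $2a$ and the $a_k$ are represented exactly, and
  that each operation of the Clenshaw recurrence, evaluated from left to
  right, has relative error at most $\varepsilon\le1/(20n^2)$. Then the
  computed value $\tilde u_0$ satisfies
  \[
    |\tilde u_0-p(a)|\le4\varepsilon|p(a)|+16\varepsilon\rho(p,a).
  \]
  This is at most $20n^2\varepsilon\|p\|_\infty$, and it is also
  $O(\varepsilon(|p(a)|+\|p'\|_\infty\log n))$.
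\end{corollary}
\begin{proof}
  As in \cite{Ell68}, the computed $\tilde u_k$ are the exact iterates of
  $\tilde p=p+\sum_k\delta_kT_k$, where $\delta_k$ is the error made at step
  $k$. The three operations of this step give
  $|\delta_k|\le\varepsilon(2|\tilde u_k|+5|\tilde u_{k+1}|+|\tilde u_{k+2}|)$.
  Let $\Delta=\sum_k|\delta_k|$, so that $\|\tilde p-p\|_\infty\le\Delta$.
  By Theorem~\ref{thm:markov} applied to $\tilde p-p$,
  \[
    \Delta\le2\varepsilon|\tilde p(a)|+8\varepsilon\rho(\tilde p,a)
    \le2\varepsilon|p(a)|+8\varepsilon\rho(p,a)+10n^2\varepsilon\Delta.
  \]
  The last term is at most $\Delta/2$, which proves the first bound. The
  other two follow from Theorems~\ref{thm:markov}
  and~\ref{thm:uniform}. \qed
\end{proof}

\section{Application to root finding}
\label{sec:solve}

Subdivision solvers in the Chebyshev basis are described in
\cite{LM19,PW24}. For the monomial basis, average-case bounds are available
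when the whole coefficient vector is random \cite{TT20,ETT22}. Here we fix an
arbitrary nonconstant $p$ and vary only its constant term, that is, we solve
$p(x)=y$.

Some averaging is necessary. For $p=(x+2)^n$ and $-1\le a\le0$, we have
$p(a)\le2^n$ and $\rho(p,a)\ge p[a,1]\ge(3^n-2^n)/2$. So the enclosure needs
$\Omega((3/2)^n)$ intervals to certify that $p$ has no zero in $[-1,0]$.

Let $Z(y)$ be the number of solutions of $p(x)=y$ in $[-1,1]$. Splitting
$[-1,1]$ into intervals where $p$ is monotone shows that
$\int_\R Z=\|p'\|_1$. Among the $2^d$ intervals of depth $d$ in the bisection
of $[-1,1]$, let $N_d(y)$ count those whose enclosure contains $y$. The excess
of $N_d$ over $Z$ is the analogue, for roots, of the cluster effect in global
optimization \cite{DK94}. An interval with center $a$ and radius $r$ is
counted for a set of $y$ of length $2r\rho(p,a)$. So $\int_\R N_d$ is a
Riemann sum, and
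\[
  \lim_{d\to\infty}\frac{\int_\R N_d(y)\,dy}{\int_\R Z(y)\,dy}
  =\frac{\|\rho(p,\cdot)\|_1}{\|p'\|_1}.
\]
Thus $\Lambda_1(n)$ is exactly the worst limiting number of intervals per
root that survive the exclusion test of \cite{LM19}. To obtain a bound at
every depth, Algorithm~\ref{alg:bisect} evaluates at a random point of each
interval instead of its center.

\begin{algorithm}
  \caption{Bisection with a random evaluation point}
  \label{alg:bisect}
  \begin{algorithmic}
    \Function{EncloseRoots}{$(a_0,\dots,a_n)$, $y$, $\ell$}
      \State draw $\lambda$ uniformly in $[0,1]$
      \State $\mathcal L\gets\{[-1,1]\}$
      \For{$d$ in $0,1,\dots,\ell$}
        \ForAll{$[b,b+h]$ in $\mathcal L$}
          \State $a\gets b+\lambda h$
          \State compute $p(a)$ and $\rho(p,a)$ by \eqref{eq:clenshaw}
                 and \eqref{eq:rho}
          \If{$|p(a)-y|>h\rho(p,a)$}
            \State remove $[b,b+h]$ from $\mathcal L$
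          \EndIf
        \EndFor
        \If{$d<\ell$}
          \State replace each interval of $\mathcal L$ by its two halves
        \EndIf
      \EndFor
      \State \Return $\mathcal L$
    \EndFunction
  \end{algorithmic}
\end{algorithm}

\begin{corollary}
  Let $p$ be nonconstant of degree at most $n$, and let $\ell\ge1$. In exact
  arithmetic, Algorithm~\ref{alg:bisect} returns intervals of length
  $2^{1-\ell}$ that cover all the solutions of $p(x)=y$ in $[-1,1]$. If $y$
  is uniform in $p([-1,1])$ and independent of $\lambda$, the expected
  number of evaluations is at most
  \[
    1+4\ell\Lambda_1(n)\,\mathbb E[Z(y)]
    =\Big(\frac{16}{\pi^2}\log^2n+O(\log n)\Big)\,\ell\;\mathbb E[Z(y)].
  \]
\end{corollary}
\begin{proof}
  By Lemma~\ref{lem:slope}, a removed interval contains no solution. Let $W$
  be the length of $p([-1,1])$, so that $\mathbb E[Z(y)]=\|p'\|_1/W\ge1$.
  Given $\lambda$, an interval $I=[b,b+h]$ survives its test with probability
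  at most $2h\rho(p,b+\lambda h)/W$. The mean of this bound over $\lambda$ is
  $\frac2W\int_I\rho(p,a)\,da$. So at each depth the expected number of
  survivors is at most
  $2\|\rho(p,\cdot)\|_1/W\le2\Lambda_1(n)\mathbb E[Z(y)]$. Each survivor of
  depth less than $\ell$ causes two further evaluations, and
  Theorem~\ref{thm:mean} gives the last expression. \qed
\end{proof}

The algorithm encloses the roots but does not certify that they are isolated.
One can also stop subdividing the intervals that pass the monotonicity test
of \cite{LM19}. This only prunes the tree, so the bound on the number of
intervals examined remains valid.

\end{document}
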